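# TIGHT DEPTH BOUNDS FOR EQUIVARIANT HETEROGENEOUS HYPERGRAPH NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data with several kinds of entities can be processed by networks whose linear layers are equivariant to a separate permutation of each node type. All such layers are known, but this does not tell us how many of them are needed. For networks with dense hidden tensors and unrestricted width, we determine the worst-case number of layers needed to separate two heterogeneous hypergraphs that can be separated at all. For every fixed set of hyperedge types of largest order $K\ge3$, with at most $n$ nodes per type, the answer is $\Theta(n^{K-1})$ or $\Theta(n^{K-2})$, and a simple condition on the hyperedge types decides which. The larger value exceeds the optimal bound for homogeneous networks of the same order by a factor of $n$. For a single relation on $K$ distinct node types of sufficiently large sizes $n_1\le\dots\le n_K$, the answer is $\Theta\big(\prod_{k=2}^K\min\{n_k,\,n_1\cdots n_{k-1}\}\big)$. The lower bounds use inputs with hyperedges of order $K$. For $K=3$, we show that linear depth suffices without them.

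## 1 INTRODUCTION

A table of (AUTHOR, PUBLICATION, VENUE) triples keeps its meaning when the authors, the publications and the venues are relabelled independently. The paper *Equivariant Heterogeneous Graph Networks* (Anonymous, hereafter EHGN) describes every linear map with this symmetry, for any collection of relations, in terms of pooling and broadcasting. A single layer therefore cannot be made more general, and the remaining question is how efficiently a stack of layers works.

We measure this by the depth at which the networks reach their full ability to tell inputs apart. With one node type, this is essentially the iteration number of the Weisfeiler–Leman algorithm. Recent results put it at $\Theta(n^{K-2})$ for tensors of order $K\ge 3$, a factor of $n$ below the bound obtained by counting tuples. One might expect the same saving with several node types.

In this paper, we show that the saving can fail, and we identify exactly when it does. For the relation above, networks need $\Theta(n^2)$ layers in the worst case, however wide they are. For (AUTHOR, AUTHOR, PUBLICATION) they need only $\Theta(n)$. Our main theorem classifies every fixed collection of hyperedge types of largest order $K\ge3$ in this way. It follows that respecting node types can cost a factor of $n$ in depth, compared with merging all nodes into one set and supplying their types as features.

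Node types often have very different sizes, and we also determine how this affects depth for a single relation without repeated node types. With $n$ venues, $n$ authors and $N\ge n$ publications, the answer is $\Theta(n\min\{N,n^2\})$. Finally, we show that order-3 networks need only $O(n)$ layers when the input is an ordinary heterogeneous graph.

All bounds concern worst-case inputs, with constants depending on the hyperedge types. The upper bounds use dense hidden tensors and width that may grow with $n$.

## 2 RELATED WORK

### 2.1 EQUIVARIANT NETWORKS FOR TYPED DATA

Equivariant linear layers were characterized for tensors with independently permuted axes by Hartford et al. (2018), for graphs and hypergraphs by Maron et al. (2018), and for relational databases by Graham et al. (2019). We use the pooling and broadcasting form given in EHGN. The correspondence between homogeneous networks and Weisfeiler–Leman refinement is established by Maron et al. (2019) and Geerts & Reutter (2022). Proposition 3.1 is a routine typed version of it.

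### 2.2 ITERATION NUMBERS

Homogeneous networks of order $K$ correspond to the Weisfeiler–Leman algorithm of dimension $K-1$. For $K=2$ its iteration number is linear (Kiefer & McKay, 2020). Lichter et al. (2019) introduced chains of matrix algebras to bound it for $K=3$. Grohe et al. (2023) extended this to $O(n^{K-2}\log n)$ using block-diagonal matrices, and Döring & Neuen (2026) removed the logarithm. Matching lower bounds, already on graphs, are due to Fürer (2001) for $K=3$ and to Curticapean et al. (2026) for $K\ge4$, the latter improving on Grohe et al. (2025).

We therefore claim no novelty for a single node type. Those upper bounds do not apply to typed networks, which have fewer tuples available. To our knowledge, no lower bound above $n^{K-2}$ was known for these networks when $K\ge3$.

Our lower bounds use parity gadgets in the tradition of Cai et al. (1992) and Berkholz & Nordström (2016). A path of parity variables addressed by tuples with a checksum also appears in Curticapean et al. (2026). The additional observation here is that some hyperedge types make the checksum unnecessary along most of the path. For the $O(n^{K-2})$ bound, we transfer the Döring–Neuen chain bound to rectangular matrices through the standard linking algebra of a ternary ring of operators (see Blecher & Le Merdy, 2004).

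## 3 THE MODEL

### 3.1 NOTATION

There are $d$ node types, with disjoint nonempty node sets $V_1,\dots,V_d$. A *type* of order $m$ is a sequence $r=\langle r(1),\dots,r(m)\rangle$ of node types, and $V^r=V_{r(1)}\times\dots\times V_{r(m)}$. A *schema* $\mathcal R$ is a finite set of types, and its order $K$ is the largest order of a member. A heterogeneous hypergraph consists of a tensor $X^r:V^r\to\mathbb R^f$ for each $r\in\mathcal R$.

A *subtuple* of a tuple is obtained by deleting any number of positions and reordering the rest. A type is *admissible* if it is a subtuple of a member of $\mathcal R$. A tuple of nodes is admissible if its type is. This includes the empty tuple.

### 3.2 SEPARATION DEPTH

Every equivariant linear map from type $r$ to type $r'$ is a linear combination of the following operations (EHGN, Theorem 6.1). The output at $u\in V^{r'}$ is zero unless prescribed positions of $u$ are equal. Otherwise it is the sum of the input over all $v\in V^r$ that satisfy prescribed equalities among their own positions and carry a prescribed subtuple of $u$ in prescribed positions.

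A *layer* applies such maps between all types in $\mathcal R$, with any number of channels, then adds biases and applies an entrywise function. A network *separates* two hypergraphs on the same node sets if some output channel has different sums on them. The weights may depend on the pair.

For a separable pair, take the least number of layers of a separating network. We write $\operatorname{depth}_{\mathcal R}(n_1,\dots,n_d)$ for the maximum of this number over separable pairs with $|V_i|=n_i$. We write $\operatorname{depth}_{\mathcal R}(n)$ for the maximum over all sizes at most $n$.

### 3.3 TYPED REFINEMENT

We colour the admissible tuples of order less than $K$, starting with $c_0(u)$ equal to the type of $u$. For any admissible $v$, including those of order $K$, the *view* $a_t(v)$ records:

- the type of $v$ and which of its entries are equal;
- the input values on all subtuples whose type is in $\mathcal R$;
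- the colours $c_t$ of all subtuples of order less than $K$.

Subtuples are listed by their positions. The update is

$$c_{t+1}(u)=\Big(a_t(u),\ \big(\{\!\{a_t(u,w):w\in V_i\}\!\}\big)_i\Big),\tag{1}$$

where double braces denote multisets and $i$ ranges over the node types for which $(u,w)$ is admissible. Two hypergraphs *differ at time $t$* if their empty tuples have different colours $c_t$.

**Proposition 3.1.** *(a) Hypergraphs separated by an $m$-layer network differ at time $K(m+1)$. (b) Hypergraphs that differ at time $t$ are separated by a ReLU network with $O(t+1)$ layers.*

*Proof.* See Appendix A. □

Part (a), and hence each of our lower bounds, also covers mean and max pooling, hidden tensors of any admissible type, and masking by the support of the input.

## 4 DEPTH AND THE SCHEMA

**Example 1.** *Let $A$ be an* AUTHOR $\times$ PUBLICATION *matrix computed by a network. A hidden tensor of type* ⟨AUTHOR, AUTHOR, PUBLICATION⟩ *can hold two rows of $A$ side by side. The network can then form $AA^\top$ and $AA^\top A$, tripling the length of the walks it has explored in a constant number of layers. A tensor of type* ⟨AUTHOR, PUBLICATION, VENUE⟩ *is equally large, but none of its entries involves two authors or two publications, so this shortcut is unavailable.*

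### 4.1 THE CLASSIFICATION

A *face* is an admissible type of order $K-1$. It is *tied* if repeating one of its own node types gives an admissible type of order $K$, and *free* otherwise. A schema is **slow** if one of its types of order $K$ has two positions such that deleting either one leaves a free face. Otherwise it is **fast**.

**Theorem 4.1.** *For every fixed schema $\mathcal R$ of order $K\ge3$,*

$$\operatorname{depth}_{\mathcal R}(n)=\begin{cases}\Theta(n^{K-1})&\text{if $\mathcal R$ is slow,}\\ \Theta(n^{K-2})&\text{if $\mathcal R$ is fast.}\end{cases}$$

*The lower bounds hold for inputs with a single nonzero tensor, of order $K$, whose entries lie in $\{0,\dots,(K+1)^2\}$.*

*Proof.* See Appendix C, which uses the construction of Appendix B. □

A schema consisting of one type is slow exactly when at least two node types occur only once in it. Table 1 gives examples.

Table 1: Worst-case depth for several schemas.

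| Schema | $K$ | Depth |
|---|---|---|
| ⟨1,1,1⟩ | 3 | $\Theta(n)$ |
| ⟨1,1,2⟩ | 3 | $\Theta(n)$ |
| ⟨1,2,3⟩ | 3 | $\Theta(n^2)$ |
| ⟨1,2,3⟩, ⟨1,1,2⟩ | 3 | $\Theta(n^2)$ |
| ⟨1,2,3⟩, ⟨1,1,2⟩, ⟨1,1,3⟩ | 3 | $\Theta(n)$ |
| ⟨1,1,2,2⟩ | 4 | $\Theta(n^2)$ |
| ⟨1,1,2,3⟩ | 4 | $\Theta(n^3)$ |

### 4.2 COMPARISON WITH HOMOGENEOUS NETWORKS

The *homogeneous encoding* of a hypergraph has the single node set $\bigcup_iV_i$ and one tensor of each order up to $K$. Node types become node features. Each $X^r$ receives its own channels and is extended by zero.

**Corollary 4.2.** *For every slow schema $\mathcal R$ of order $K\ge3$, there are pairs with at most $n$ nodes per type that networks over $\mathcal R$ separate, but only with $\Omega(n^{K-1})$ layers, while homogeneous networks of order $K$ separate their encodings with $O(n^{K-2})$ layers.*

*Proof.* Take the pairs from Theorem 4.1. By induction on $t$, the view of a tuple in the encoding determines its typed view, since a multiset over all nodes can be split by node type. The same holds for colours at positive times, so the encodings are separable. Their schema is fast, and Theorem 4.1 applies with at most $dn$ nodes. □

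### 4.3 GRAPH INPUTS

At order 3, quadratic depth requires ternary data as well as a slow schema.

**Proposition 4.3.** *Fix any schema of order 3. Separable hypergraphs with at most $n$ nodes per type, whose input tensors of order 3 vanish, are separated with $O(n)$ layers.*

*Proof.* See Appendix D. □

## 5 NODE TYPES OF DIFFERENT SIZES

We now consider one relation among distinct node types, which is the setting of Hartford et al. (2018).

**Theorem 5.1.** *Fix $K\ge2$ and let $\mathcal R=\{\langle1,\dots,K\rangle\}$. For all $n_1\le\dots\le n_K$ with $n_1$ sufficiently large in terms of $K$,*

$$\operatorname{depth}_{\mathcal R}(n_1,\dots,n_K)=\Theta\Big(\prod_{k=2}^{K}\min\{n_k,\ n_1n_2\cdots n_{k-1}\}\Big),$$

*with constants depending only on $K$.*

*Proof.* See Appendix E. □

The largest node type thus stops affecting the depth once its size exceeds the product of the others. If every type after the first is at least as large as the product of the preceding ones, the depth is $\Theta(n_1^{K-1}n_2^{K-2}\cdots n_{K-1})$.

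## 6 CONCLUSIONS

Networks of the same order, each built from all of its equivariant linear maps, can differ by a factor of $n$ in worst-case depth. The difference can be read from the schema, and adding hidden types of the same order can remove it. Our examples are highly structured, and we make no claim about typical data or about training. We leave open the depth of slow schemas on graph inputs when $K\ge4$, and the dependence on unequal sizes when node types repeat.

## REFERENCES

Anonymous. Equivariant heterogeneous graph networks. Manuscript under double-blind review.

Christoph Berkholz and Jakob Nordström. Near-optimal lower bounds on quantifier depth and Weisfeiler–Leman refinement steps. In *LICS*, 2016.

David Blecher and Christian Le Merdy. *Operator Algebras and Their Modules*. Oxford University Press, 2004.

Jin-Yi Cai, Martin Fürer, and Neil Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12:389–410, 1992.

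Radu Curticapean, Mingjun Liu, Daniel Neuen, and Tim Seppelt. Lower bounds for the Weisfeiler–Leman algorithm via implicit parity systems. arXiv:2612.37711, 2026.

Simon Döring and Daniel Neuen. The classical Weisfeiler-Leman algorithm stabilizes in $O(n)$ rounds. arXiv:2609.17364, 2026.

Martin Fürer. Weisfeiler-Lehman refinement requires at least a linear number of iterations. In *ICALP*, 2001.

Floris Geerts and Juan Reutter. Expressiveness and approximation properties of graph neural networks. In *ICLR*, 2022.

Devon Graham, Junhao Wang, and Siamak Ravanbakhsh. Equivariant entity-relationship networks. arXiv:1903.09033, 2019.

Martin Grohe, Moritz Lichter, and Daniel Neuen. The iteration number of the Weisfeiler-Leman algorithm. In *LICS*, 2023.

Martin Grohe, Moritz Lichter, Daniel Neuen, and Pascal Schweitzer. Compressing CFI graphs and lower bounds for the Weisfeiler-Leman refinements. *Journal of the ACM*, 2025.

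Jason Hartford, Devon Graham, Kevin Leyton-Brown, and Siamak Ravanbakhsh. Deep models of interactions across sets. In *ICML*, 2018.

Sandra Kiefer and Brendan McKay. The iteration number of colour refinement. In *ICALP*, 2020.

Moritz Lichter, Ilia Ponomarenko, and Pascal Schweitzer. Walk refinement, walk logic, and the iteration number of the Weisfeiler-Leman algorithm. In *LICS*, 2019.

Haggai Maron, Heli Ben-Hamu, Nadav Shamir, and Yaron Lipman. Invariant and equivariant graph networks. arXiv:1812.09902, 2018.

Haggai Maron, Heli Ben-Hamu, Hadar Serviansky, and Yaron Lipman. Provably powerful graph networks. In *NeurIPS*, 2019.

## A PROOF OF PROPOSITION 3.1

Fix two hypergraphs $G,H$. Throughout, "determines" means through the same function in both. By (1), $c_{t+1}$ determines $c_t$, and so $a_{t+1}$ determines $a_t$.

**(a)** By induction on $j\ge1$, the colour $c_{t+j}(u')$ determines the multiset of views $a_t(u',w_1,\dots,w_j)$ over the extensions of any given admissible type.

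Suppose that $a_t(v)$ determines the current features at every $v$, as it does initially with $t=0$. An operation from Section 3.2, evaluated at $u$, aggregates over reorderings of tuples $(u',w_1,\dots,w_j)$, where $u'$ is a subtuple of $u$. Its equality conditions are visible in the views. If $j=0$, then $a_t(u)$ determines the result. If $j\ge1$, then $c_{t+K}(u')$ determines the whole multiset being aggregated. In both cases $a_{t+K}(u)$ determines the new features.

This argument allows any multiset aggregation, any admissible hidden type, and masking by the input support. After $m$ layers the features are determined by $a_{Km}$, so their sums are determined by the colour of the empty tuple at time $K(m+1)$.

**(b)** Store a tensor of admissible type by broadcasting it to a type in $\mathcal R$ that contains it. Any equivariant linear map between admissible types can then be performed in one layer: average out the extra axes, apply the map, and broadcast.

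Only finitely many colours and views occur in $G,H$ at each time, so we encode them as one-hot vectors. We also carry the inputs and a constant channel. One linear map collects the ingredients of $a_t$, obtaining equalities by placing the constant on diagonals. A second sums the encoded views in (1). After each, conversion to a one-hot vector is a function on a finite set of vectors, which two entrywise ReLU layers compute exactly. Each update therefore costs $O(1)$ layers. □

For later use, consider the partition that $c_t$ induces on the tuples of type $s$ in $G$ and $H$ together. Call $s$ *active in round $t$* if $c_{t+1}$ induces a strictly finer partition. Three facts follow directly from (1).

- **(F1)** The type $s$ is active in fewer than $2|V^s|$ rounds.
- **(F2)** If no type is active in round $t$, none is active later. A separable pair then differs at time $t$.
- **(F3)** The colour $c_t(u)$ determines the colour $c_t$ of each reordering of $u$.

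## B HARD PAIRS FROM ROUTES

A *route* of length $L$ in a box $B_1\times\dots\times B_K$ is a sequence of distinct points $z_0,\dots,z_L$ such that consecutive points differ in exactly one coordinate, and the axis-parallel lines $\ell_j$ through $z_{j-1}$ and $z_j$ are distinct. Let $p_j$ be the direction of $\ell_j$, and put $p_0=p_{L+1}=0$. Since the lines are distinct, $p_j\ne p_{j+1}$.

Fix $r\in\mathcal R$ of order $K$. We regard the $B_p$ as disjoint sets of *sites*, and give the sites in $B_p$ node type $r(p)$. A point is identified with its $K$ sites, and a line with its $K-1$ fixed sites. Two distinct lines *conflict* if their union consists of $K$ sites whose node types form an admissible type. A *tagging* assigns one of $C$ tags to each line of the route, so that conflicting lines have different tags.

**Lemma B.1.** *A route of length $L\ge2$ with a tagging by $C$ tags yields a separable pair that requires at least $L/(2K)-1$ layers. The pair has $2^C$ nodes per site and any prescribed number of additional isolated nodes. Only $X^r$ is nonzero, and its entries lie in $\{0,\dots,(K+1)^2\}$.*

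*Proof.* **Construction.** The nodes at site $b$ are the pairs $(b,g)$ with $g\in\mathbb F_2^C$. Each additional node is a site of its own, lying on no line and carrying only the zero vector. For an assignment $h$ of vectors to a set of sites containing $\ell_j$, put

$$\sigma_j(h)=\sum_{b\in\ell_j}h(b)_{\operatorname{tag}(\ell_j)}\in\mathbb F_2\qquad(1\le j\le L).$$

Put $\sigma_0=0$. Put $\sigma_{L+1}=0$ in $G$ and $\sigma_{L+1}=1$ in $H$.

A tuple *lies over* a point or line if its entries belong, position by position, to the corresponding sites. It then defines an assignment. If $v\in V^r$ lies over $z_j$ and satisfies

$$\sigma_j(v)=\sigma_{j+1}(v),\tag{2}$$

let $X^r(v)$ be an integer in $\{1,\dots,(K+1)^2\}$ encoding the label $(p_j,p_{j+1})$. All other entries are zero.

**The pair is separable.** Let $e_j(v)$ indicate that $v$ is a hyperedge over $z_j$ with $\sigma_j(v)=0$. Let $f_j(u)$ indicate that $u$ lies over $\ell_j$ with $\sigma_j(u)=0$. The function $e_0$ can be read from the labels.

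For $j<L$, we have $f_{j+1}(u)=1$ exactly when $u$ extends in position $p_{j+1}$ to some $v$ with $e_j(v)=1$. One direction is (2). For the other, when $j\ge1$ the missing site belongs to $\ell_j$, so its node can be chosen to make $\sigma_j(v)=0$.

For $j\ge1$, we have $e_j(v)=1$ exactly when the label of $v$ begins with $p_j$ and deleting position $p_j$ gives a tuple with $f_j=1$. This uses the distinctness of the lines.

Pooling, broadcasting and thresholding thus compute $e_0,f_1,e_1,\dots,e_L$ in turn, by the same network in $G$ and $H$. The last function is nonzero in $G$ and zero in $H$.

**Separation is slow.** Let $u$ be an admissible tuple with site set $S$, and let $h$ be an assignment on $S$. Write $u+h$ for the tuple obtained by adding $h(b)$ to every entry at site $b$. Say that $h$ has *threshold* $\tau$ if $\sigma_j(h)=\mathbf 1[j>\tau]$ for every $\ell_j\subseteq S$. We prove by induction on $t$ that

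$$c_t^G(u)=c_t^H(u+h)\quad\text{if $|u|<K$ and $h$ has a threshold in }[t,L-t].\tag{3}$$

The case $t=0$ is immediate. Assume (3) for $t$. For an admissible $v$ with site set $S'$, we first show that

$$a_t^G(v)=a_t^H(v+h)\quad\text{if $h$ has a threshold $\tau'\in[t,L-t]$ with }S'\ne z_{\tau'}.\tag{4}$$

Equalities are preserved by the shift, and colours by (3). Input values can be nonzero only if $S'=z_j$ for some $j$. Passing from $v$ in $G$ to $v+h$ in $H$ then changes the two sides of (2) by $\mathbf 1[j>\tau']$ and $\mathbf 1[j+1>\tau']$, also when $j=0$ or $j=L$. These agree because $j\ne\tau'$. This proves (4).

Now let $|u|<K$ and let $h$ have threshold $\tau\in[t+1,L-t-1]$. By (4), the first components in (1) agree. Fix a node type $i$ that extends $u$ admissibly. For each site $b$ of that type, we extend $h$ to $S\cup\{b\}$ so that (4) applies. Nothing is needed if $b\in S$, so suppose $b\notin S$.

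If $S\cup\{b\}\ne z_\tau$, put $\tau'=\tau$. Otherwise, $S$ contains at most one of $\ell_\tau,\ell_{\tau+1}$, since $|S|<K$. Put $\tau'=\tau-1$ if $\ell_\tau\not\subseteq S$, and $\tau'=\tau+1$ if $\ell_\tau\subseteq S$. In every case $h$ has threshold $\tau'\in[t,L-t]$ on $S$, and $S\cup\{b\}\ne z_{\tau'}$.

Any two route lines inside $S\cup\{b\}$ conflict, so they have different tags. Each of those containing $b$ therefore has its own coordinate of $h(b)$, which we choose to give it the value required by $\tau'$.

The maps $(b,g)\mapsto(b,g+h(b))$ together form a bijection of $V_i$. By (4), it matches the two multisets in (1). This proves (3) for $t+1$.

Apply (3) to the empty tuple with $t=\lfloor L/2\rfloor$. By Proposition 3.1(a), a separating network with $m$ layers has $K(m+1)>L/2$. □

## C PROOF OF THEOREM 4.1

### C.1 LOWER BOUNDS

Choose $r\in\mathcal R$ of order $K$. If $\mathcal R$ is slow, choose $r$ and number its positions so that deleting position 1 or position 2 leaves a free face.

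Let $m\ge2$ and $M=K^2m$, and let each $B_p$ be a copy of $\{0,\dots,M-1\}$. For $y=(y_3,\dots,y_K)\in\{0,\dots,m-1\}^{K-2}$, define the *codeword*

$$w(y)=\Big(\sum_{q=3}^Ky_q,\ \sum_{q=3}^Kq\,y_q,\ y\Big).$$

Distinct codewords differ in at least three coordinates. Indeed, changing one entry of $y$ changes both sums, and changing two changes at least one sum.

List all $y$ in snake order, so that consecutive vectors differ by $\pm1$ in one coordinate, and start at the first codeword. For consecutive codewords $(a,b,y)$ and $(a',b',y')$ we have $a\ne a'$ and $0<|b-b'|\le K$. To join them, first step to $(a,b,y')$. Then keep $y'$ fixed and follow a staircase

$$(a_1,b_1),\ (a_2,b_1),\ (a_2,b_2),\ \dots,\ (a_k,b_k),$$

where the $a_i$ are distinct and run from $a$ to $a'$, and the $b_i$ are distinct and run from $b$ to $b'$. Take $k=M$ if $\mathcal R$ is slow and $k=2$ if it is fast.

Each plane with fixed $y$ is visited once, so the points and the staircase lines are distinct. The lines between planes pass through distinct codewords, so they are distinct too. We obtain a route of length

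$$L=(m^{K-2}-1)(2k-1).$$

Tag each line by its direction. In the fast case, also include $b-b'$ in the tag of a line of direction 1. This uses at most $3K$ tags. Two lines with the same tag are parallel, so they can conflict only if they differ in exactly one site. We rule this out in two cases.

- Suppose the schema is slow and the direction is 1 or 2. The union of two such lines has the type of a free face with one of its node types repeated, which is not admissible.
- In all other cases, lines with the same tag pass through distinct codewords translated by a common vector. These points are $w(y)$ for directions at least 3, $w(y')$ for direction 2, and $w(y')+(0,b-b',0,\dots,0)$ for direction 1. The points differ in at least three coordinates, so the lines differ in at least two sites.

Lemma B.1 now gives a pair with at most $KM2^{3K}$ nodes per type. With $m=\lfloor n/(K^32^{3K})\rfloor$, we have $L=\Omega(n^{K-1})$ in the slow case and $L=\Omega(n^{K-2})$ in the fast case.

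### C.2 CHAINS OF MATRIX SPACES

A product of matrix spaces denotes the span of all products of their elements, and $*$ denotes conjugate transposition. The next lemma is due to Döring & Neuen (2026, Section 2.1), with the better bound $5(N-1)$. We include a short proof to keep the argument self-contained.

**Lemma C.1.** *Let $\mathcal L_0\subseteq\mathcal L_1\subseteq\cdots$ be spaces of complex $N\times N$ matrices that contain $I$, are closed under $*$, and satisfy $\mathcal L_t\mathcal L_t\subseteq\mathcal L_{t+1}$. At most $8N$ of the inclusions are strict.*

*Proof.* A $*$-closed matrix algebra containing $I$ has the form $A\cong\bigoplus_{i=1}^pM_{a_i}(\mathbb C)$. Put $\Phi(A)=\sum_i(2a_i-1)$, which lies between $1$ and $2N$.

Let $B\cong\bigoplus_{j=1}^qM_{b_j}(\mathbb C)$ be such an algebra strictly containing $A$. Let $\lambda_{ij}$ be the multiplicity of the $i$th simple $A$-module in the $j$th simple $B$-module, so that $b_j=\sum_i\lambda_{ij}a_i$. The row sums $\mu_i$ and column sums $\nu_j$ of $(\lambda_{ij})$ are positive. Writing $e=\sum_{i,j}\lambda_{ij}$, we get

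$$\delta:=\Phi(B)-\Phi(A)=2\sum_i(\mu_i-1)a_i+p-q\ \ge\ (e-p)+(e-q),$$

where both terms on the right are nonnegative. As $A$-bimodules, $B$ and $A$ have composition lengths $\sum_j\nu_j^2$ and $p$. The length of $B/A$ is therefore

$$\sum_j\nu_j(\nu_j-1)+(e-p)\ \le\ (e-q+1)(e-q)+(e-p)\ \le\ \delta^2+\delta.$$

In particular, $\delta\ge1$.

Suppose that $A\subsetneq\mathcal L_t$ and that $B$ is generated by $\mathcal L_t$. The bimodules $A(\mathcal L_tA)^k$ increase strictly until they equal $B$, which happens by $k=\delta^2+\delta$. For this $k$ we have $2k+1\le2^{3\delta}$, so $B\subseteq\mathcal L_t^{2k+1}\subseteq\mathcal L_{t+3\delta}$.

Start with $A=\mathbb CI$ and $t=0$. Advance to the first index, from the current one onward, at which $\mathcal L_t\ne A$, and stop if there is none. Replace $A$ by $B$ and $t$ by $t+3\delta$, and repeat. Each repetition passes at most $1+3\delta\le4\delta$ strict inclusions, and the values of $\delta$ sum to at most $2N$. □

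**Lemma C.2.** *Let $W_0\subseteq W_1\subseteq\cdots$ be spaces of complex $N_1\times N_2$ matrices with $W_tW_t^*W_t\subseteq W_{t+k}$ for a fixed $k\ge1$. At most $8k(N_1+N_2)$ of the inclusions are strict.*

*Proof.* Put

$$\mathcal L_t=\begin{pmatrix}\mathbb CI+W_tW_t^*&W_t\\ W_t^*&\mathbb CI+W_t^*W_t\end{pmatrix}.$$

Block multiplication gives $\mathcal L_t\mathcal L_t\subseteq\mathcal L_{t+k}$. Apply Lemma C.1 to $\mathcal L_0,\mathcal L_k,\mathcal L_{2k},\dots$. Each strict inclusion of this chain accounts for at most $k$ strict inclusions among the $W_t$. □

### C.3 UPPER BOUNDS

Facts (F1) and (F2), with Proposition 3.1(b), give depth $O(n^{K-1})$ for every schema. To improve this for fast schemas, we first treat tied faces.

**Lemma C.3.** *If $K\ge3$, a tied face is active in at most $64n^{K-2}$ rounds.*

*Proof.* By (F3), we may order the face as $(s,i,j)$, where $s$ has order $K-3$ and $(s,i,i,j)$ is admissible. Represent a function $f$ on its tuples in $G$ and $H$ by a block-diagonal matrix, with one block $(f(u,x,y))_{x\in V_i,\,y\in V_j}$ for each hypergraph and each $u\in V^s$. This matrix has at most $2n^{K-2}$ rows and at most $2n^{K-2}$ columns. Let $W_t$ be the space of matrices representing functions of $c_t$. The face is active in round $t$ exactly when $W_t\ne W_{t+1}$.

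Let $f,g,h\in W_t$. Since $(u,x,x',y)$ is admissible, $c_{t+1}(u,x,x')$ determines

$$e(u,x,x')=\sum_yf(u,x,y)\,\overline{g(u,x',y)}.$$

For the same reason, $c_{t+2}(u,x,y)$ determines $\sum_{x'}e(u,x,x')\,h(u,x',y)$. Thus $W_tW_t^*W_t\subseteq W_{t+2}$, and Lemma C.2 applies. □

Call a round *quiet* if no type other than a free face is active in it. By (F1) and Lemma C.3, only $O(n^{K-2})$ rounds are not quiet.

Suppose that $\mathcal R$ is fast, and that the type of $u$ is a free face. In an admissible tuple $(u,w)$, only the deletion of $w$ leaves a free face. Hence the only colours of free faces that occur in the update of $u$ are those of reorderings of $u$. By (F3), $c_{t+1}(u)$ carries the same information as a pair $(c_t(u),b_t(u))$, where $b_t(u)$ is obtained by erasing these colours from the views in (1).

If round $t$ is quiet, then $b_{t+1}$ and $b_t$ induce the same partition. So $c_{t+1}(u)$ determines $c_{t+2}(u)$, and no free face is active in round $t+1$. In the second of two consecutive quiet rounds, therefore, no type is active. Such a pair of rounds occurs within the first $O(n^{K-2})$ rounds. Fact (F2) and Proposition 3.1(b) complete the proof of Theorem 4.1. □

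## D PROOF OF PROPOSITION 4.3

Fix an admissible type of order 3. For distinct positions $p,q$, let $W_{pq}(t)$ be the space of functions of $c_t$ on the corresponding pairs, viewed as block-diagonal matrices with one block per hypergraph. By (F3) and (1),

$$W_{pq}(t)^*=W_{qp}(t),\qquad W_{pq}(t)W_{qs}(t)\subseteq W_{ps}(t+1)\quad\text{if }\{p,q,s\}=\{1,2,3\}.$$

Put $P_t=W_{12}(t)W_{23}(t)$. Suppressing the argument $t$ and multiplying in the indicated order, we find

$$P_tP_t^*P_t=W_{12}\Big[\big(W_{23}(W_{32}W_{21})\big)\big(W_{12}W_{23}\big)\Big]\subseteq W_{12}(t)\,W_{23}(t+3)\subseteq P_{t+3}.$$

By Lemma C.2, $P_t\ne P_{t+1}$ for only $O(n)$ values of $t$. Call a round *calm* if no type of order at most 1 is active and $P_t=P_{t+1}$ for every admissible type of order 3. All but $O(n)$ rounds are calm.

Suppose round $t$ is calm. There are no ternary inputs and the colours of order at most 1 have not been refined, so the view $a_{t+1}$ of a pair or triple is determined by the colours $c_{t+1}$ of its pairs. Hence $c_{t+2}(x,z)$ is determined by $c_{t+1}(x,z)$ and the numbers of nodes $y$ with given colours $c_{t+1}(x,y)$ and $c_{t+1}(y,z)$. These numbers are entries of matrices in $P_{t+1}=P_t\subseteq W_{13}(t+1)$, so $c_{t+1}(x,z)$ already determines them.

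Thus no type of order 2 is active in round $t+1$. Two consecutive calm rounds end the refinement, and Proposition 3.1(b) gives depth $O(n)$. □

## E PROOF OF THEOREM 5.1

Write $N_k=n_1\cdots n_k$ and $D_k=\prod_{j=2}^k\min\{n_j,N_{j-1}\}$, with $D_1=1$.

### E.1 LOWER BOUND

Put $m_k=\lfloor n_k/2^K\rfloor$, and assume $m_1\ge6$. For $k\ge2$, put

$$s_k=\min\Big\{m_k,\ \prod_{i<k}\lfloor m_i/3\rfloor\Big\}\ge2.$$

Call two points *opposite* if they differ in every coordinate. We claim that any two opposite points of $[m_1]\times\dots\times[m_k]$ are joined by a route of length at least $s_2\cdots s_k$. By permuting the values of each coordinate, it suffices to find such a route for one opposite pair. For $k=1$, a single step works.

For $k\ge2$, choose three sub-boxes of $[m_1]\times\dots\times[m_{k-1}]$ with side lengths $\lfloor m_i/3\rfloor$ and disjoint ranges in every coordinate. Choose distinct points $x_0,\dots,x_{s_k-1}$ alternately from the first two, and $x_{s_k}$ from the third. Consecutive points are opposite, as are the first and last.

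For $i=1,\dots,s_k$, use the induction hypothesis to travel from $(x_{i-1},i)$ to $(x_i,i)$ with the last coordinate fixed. If $i<s_k$, then step to $(x_i,i+1)$. Different slices share no points or lines, and the connecting lines are distinct because the $x_i$ are. This is a route with opposite endpoints and the claimed length.

Now take $k=K$ and tag each line by its direction. Parallel lines never conflict, because their union repeats a node type. Lemma B.1 applies with $C=K$, and isolated nodes bring the sizes to exactly $n_1,\dots,n_K$. Since $s_2\cdots s_K=\Omega(D_K)$ and $D_K\ge n_1$ is large, the lower bound follows.

### E.2 UPPER BOUND

As no node type repeats, we identify a tuple with its reorderings and a type with a set of node types. For the induction, we allow arbitrary initial colourings and arbitrary input values on all admissible tuples. Facts (F1) and (F2) still bound the rounds in which types are active.

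Let $T_k$ be the least number such that, for every pair of such instances on $\langle1,\dots,k\rangle$ with sizes $n_1,\dots,n_k$, no type is active from round $T_k$ onward. Then $T_1\le1$. We show that

$$T_k\le(T_j+1)\big(2^{k+1}N_k/n_{j+1}+1\big)\qquad(1\le j<k).\tag{5}$$

Call a type *outer* if it omits at least one of $j+1,\dots,k$. Each outer type has at most $N_k/n_{j+1}$ tuples per hypergraph. By (F1), there are at most $2^{k+1}N_k/n_{j+1}$ rounds in which an outer type is active. It therefore suffices to show that, if no outer type is active in rounds $t_0,\dots,t_0+T_j$, then no type is active in the last of these rounds.

Every tuple that is not outer has the form $(u,y)$, where $y\in V_{j+1}\times\dots\times V_k$ and $u$ uses node types from $\{1,\dots,j\}$. Each $y$, in either hypergraph, defines a *slice* on $\langle1,\dots,j\rangle$. Its initial colouring is $u\mapsto c_{t_0}(u,y)$. Its input value at $u$ lists the inputs and the outer colours $c_{t_0}$ on the subtuples of $(u,y)$.

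During the rounds in question, replacing outer colours by their values at time $t_0$ changes no partition. After this replacement, (1) is exactly the refinement of order $j$, run on each slice. Any two tuples that are not outer lie in a pair of slices, possibly equal. By the definition of $T_j$, they cannot first receive different colours in round $t_0+T_j$. This proves (5).

Finally, take the largest $j<k$ with $n_{j+1}\ge N_j$, which exists because $n_2\ge n_1$. For this choice,

$$D_k=D_j\,N_j\,n_{j+2}\cdots n_k=D_jN_k/n_{j+1}.$$

Induction in (5) gives $T_K=O(D_K)$, and Proposition 3.1(b) completes the proof. □
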